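# Convergence of composite risk measures under non-nested information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A law invariant risk measure can be conditioned on any random vector, and the resulting mappings can be composed in any order. We ask whether long compositions converge when the conditioning vectors do not form a filtration. For the expectation it is known that they need not, even for a bounded cost and finitely many vectors. We show that for every other law invariant coherent risk measure they converge almost surely along every sequence of vectors, provided that the negative part of the cost is integrable. For costs unbounded above the limit can be $+\infty$. We obtain variation and maximal inequalities with best constants. For the Average Value-at-Risk at level $\alpha\in(0,1)$, the exact condition on the cost is that its negative part has a finite moment of order $\alpha$. A law invariant convex risk measure has the convergence property for bounded costs iff it is not Gâteaux differentiable at zero. We also give a convex example in which almost sure convergence fails for two alternating vectors.

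**Key Words:** coherent risk measures, composite risk measures, law invariance, products of conditional expectations, almost sure convergence, Average Value-at-Risk.

## 1 Introduction

Risk averse multistage programs are usually built by composing conditional risk measures. In Shapiro [24, section 3] the conditional analogue $\rho_{|Y}$ of a law invariant risk measure $\rho$ is obtained by applying $\rho$ to conditional distributions given a random vector $Y$. The composite $\rho_{|X}\circ\rho_{|Y}$ is introduced there for arbitrary $X$ and $Y$. In multistage programming $X$ and $Y$ are histories of one data process, so that $X$ is a function of $Y$. The definition does not require this. For instance, several divisions of a firm, each observing its own data, may pass a liability among themselves, each charging its conditional risk of the previous charge. This leads to the recursion

$$Z_0:=Z,\qquad Z_n:=\rho_{|Y_n}(Z_{n-1}),\quad n=1,2,\dots, \tag{1.1}$$

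with arbitrary random vectors $Y_1,Y_2,\dots$. Do the valuations $Z_n$ converge?

Compositions along a filtration have been studied extensively, mainly in connection with time consistency. We refer to Kupper and Schachermayer [14], Cohen [7], Iancu, Petrik and Subramanian [11], Lacker [15], and Beiglböck, Pesenti and Sylvestre [4]. The closest work on (1.1) that we know concerns the expectation. There the question is a classical one, going back to Burkholder and Chow [6] and Amemiya and Andô [2], and Komisarski [13] showed that the answer is negative even for finitely many vectors. Iterated expectations of differently informed agents are also studied in game theory (cf., Samet [22]). We are not aware of an earlier study of (1.1) for coherent risk measures in general.

It turns out that any amount of coherent risk aversion removes the divergence. If $\rho$ is law invariant, coherent and different from the expectation, and $Z$ is bounded, then $\sum_n\mathbb{E}|Z_n-Z_{n-1}|<\infty$ for every sequence $Y_n$. The proof is short. Each step raises the mean of the valuation by a fixed fraction of the distance that the valuation moves, and the mean is bounded. Much of the paper is devoted to finding the boundary of this phenomenon, in terms of both the risk measure and the cost.

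Section 2 recalls the risk neutral case, and section 3 introduces an index of risk aversion. Section 4 contains the convergence theorem (Theorem 4.1), its converse for convex risk measures (Theorem 4.2), and a convex counterexample with two vectors (Theorem 4.3). In section 5 we derive rates of convergence for equally likely scenarios and for two Gaussian vectors. We also find the critical order of integrability for distortion risk measures (Theorem 5.1).

We work on a standard nonatomic probability space $(\Omega,\mathcal{F},P)$. We write $[a]_+:=\max\{a,0\}$, $a\wedge b:=\min\{a,b\}$ and $a\vee b:=\max\{a,b\}$. The indicator of an event $A$ is $\mathbf{1}_A$, and $\|Z\|_p:=(\mathbb{E}|Z|^p)^{1/p}$ for $p>0$. Conditional expectation given $Y$ is denoted $\mathbb{E}_{|Y}$, and $\varepsilon$ is a random variable equal to $\pm1$ with equal probabilities. A family of random vectors has *no common information* if every event that is almost surely (a.s.) determined by each of them has probability 0 or 1.

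## 2 Risk Neutral Case

For $\rho=\mathbb{E}$ the recursion (1.1) applies a product of orthogonal projections in $L_2$. If two vectors alternate, then $Z_n$ converges in $L_2$ by von Neumann's theorem [18], and Halperin [10] extended this to periodic sequences. Almost sure convergence for two vectors was proved by Burkholder and Chow [6] for $Z\in L_2$, and by Rota [21] for $Z\in L_p$, $p>1$. It can fail in $L_1$ (Ornstein [19]). For periodic sequences and $Z\in L_2$ it is due to Delyon and Delyon [8].

If finitely many vectors are used in an arbitrary order, then $Z_n$ converges weakly in $L_2$ [2]. Norm convergence was disproved by Paszkiewicz [20] for general projections and by Komisarski [13] for conditional expectations (see also [16]). Since $L_\infty$ is dense in $L_2$, the divergence occurs for some bounded $Z$. An earlier example of pointwise divergence is due to Akcoglu and King [1].

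We will need the following version of the familiar fact that a vector can be turned, almost without loss, by many projections at small angles.

**Example 1** Let $\theta$ be uniform on $[0,2\pi)$, let $\delta_n\in[0,1]$, and put $\phi_n:=\delta_1+\dots+\delta_n$ and $Y_n:=\cos(\theta-\phi_n)$, with $\phi_0:=0$. Then

$$Y_{n-1}=Y_n\cos\delta_n-\sin(\theta-\phi_n)\sin\delta_n. \tag{2.1}$$

Given $Y_n$, the variable $\sin(\theta-\phi_n)$ equals $\pm\sqrt{1-Y_n^2}$ with equal probabilities. So for $Z=Y_0$ the risk neutral iterates are $Z_n=Y_n\prod_{k\le n}\cos\delta_k$. They diverge if $\sum\delta_n=\infty$ and $\sum\delta_n^2<\infty$.

## 3 Risk Measures

By a *convex risk measure* we mean a monotone, convex and translation equivariant function $\rho:L_\infty\to\mathbb{R}$ with $\rho(0)=0$. It is *coherent* if it is also positively homogeneous [3]. Unless stated otherwise, risk measures are assumed to be law invariant.

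We use the following known result ([9, Corollary 4.65], together with [12]). If $\mathbb{E}[\varphi(Z')]\le\mathbb{E}[\varphi(Z)]$ for all convex $\varphi:\mathbb{R}\to\mathbb{R}$, then $\rho(Z')\le\rho(Z)$. In particular,

$$\mathbb{E}[Z]\le\rho\big(\mathbb{E}_{|Y}[Z]\big)\le\rho(Z). \tag{3.1}$$

For an arbitrary extended real valued $Z$ we set

$$\rho(Z):=\lim_{t\to+\infty}\ \lim_{s\to-\infty}\rho\big((Z\vee s)\wedge t\big). \tag{3.2}$$

This extension preserves monotonicity, translation equivariance and positive homogeneity. A real valued coherent risk measure on $L_p$, $1\le p<\infty$, is norm continuous [24, Theorem 3.1], so it agrees with (3.2). As in [24], $\rho_{|Y}(Z)$ is the value of $\rho$ at the conditional distribution of $Z$ given $Y$. The mapping $\rho_{|Y}$ is nonexpansive in the $L_\infty$ norm.

By convexity the directional derivative

$$\rho'(Z):=\lim_{s\downarrow0}\rho(sZ)/s,\quad Z\in L_\infty,$$

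exists. It is a coherent risk measure with $\mathbb{E}\le\rho'\le\rho$, and $\rho'=\rho$ if $\rho$ is coherent. Let $g(p):=\rho'(\mathbf{1}_A)$, where $P(A)=p$, and define

$$\kappa(\rho):=\rho'(\varepsilon),\qquad b(p):=\frac{g(p)(1-p)}{p\,(1-g(p))},\qquad \beta(\rho):=\inf_{0<p<1}b(p)\in[1,\infty]. \tag{3.3}$$

Thus $\beta(\rho)$ is the least factor by which $\rho'$ inflates the odds of a loss. The condition $\kappa(\rho)>0$ is first order risk aversion in the sense of Segal and Spivak [23].

For $\mathsf{AV@R}_\alpha(Z)=\inf_z\{z+\alpha^{-1}\mathbb{E}[Z-z]_+\}$ we have $g(p)=(p/\alpha)\wedge1$ and $\beta=1/\alpha$. For the mean-upper-semideviation $\mathbb{E}[Z]+\lambda\mathbb{E}[Z-\mathbb{E}[Z]]_+$, $\lambda\in[0,1]$, we have $g(p)=p+\lambda p(1-p)$ and $\beta=1+\lambda$.

**Lemma 3.1** *Let $\rho$ be a convex risk measure and $\kappa:=\kappa(\rho)$.*

(i) *We have $\beta(\rho)\ge1+\kappa$. Moreover, $\kappa=0$ iff $\rho'=\mathbb{E}$, and this holds iff $\rho$ is Gâteaux differentiable at zero. In particular, $\beta(\rho)>1$ for every coherent $\rho\ne\mathbb{E}$.*

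(ii) *Let $Z$ be integrable and bounded above, and let $c\ge\rho(Z)$. Then for every finite $\beta\le\beta(\rho)$,*

$$\beta\,\mathbb{E}[Z-c]_+\le\mathbb{E}[c-Z]_+. \tag{3.4}$$

**Proof.** (i) Note that $g(1/2)=(1+\kappa)/2$ and $g(p)\ge p$. Let $P(A)=p$ and $P(B)=1/2$. If $p\le1/2$, take $A\subset B$. Then $\mathbb{E}_{|\mathbf{1}_B}[\mathbf{1}_A]=2p\mathbf{1}_B$, and (3.1) for $\rho'$ gives $g(p)\ge(1+\kappa)p$. If $p>1/2$, take $B\subset A$. The conditional expectation is now $2p-1+2(1-p)\mathbf{1}_B$, which gives $1-g(p)\le(1-\kappa)(1-p)$. In both cases $b(p)\ge1+\kappa$.

A variable $Z$ with mean zero and $|Z|\le1$ precedes $\varepsilon$ in the convex order, so $0\le\rho'(Z)\le\kappa$. Hence $\kappa=0$ implies $\rho'=\mathbb{E}$. If $\kappa>0$, then $\rho'(\varepsilon)+\rho'(-\varepsilon)>0$ and $\rho'$ is not linear.

(ii) Suppose first that $Z$ is bounded. Put $A:=\{Z>c\}$, $p:=P(A)$, $U:=\mathbb{E}[Z-c]_+$ and $D:=\mathbb{E}[c-Z]_+$. Since $c\ge\mathbb{E}[Z]$ we have $p<1$, and we can assume $p>0$. The conditional mean of $Z$ is $c+U/p$ on $A$ and $c-D/(1-p)$ off $A$. By (3.1) and $\rho\ge\rho'$,

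$$c\ge c+g(p)\frac{U}{p}-(1-g(p))\frac{D}{1-p}.$$

This is $b(p)U\le D$. In general, apply the bounded case to $Z\vee s$ and $c'>c$, with $s$ so negative that $\rho(Z\vee s)\le c'$. Then let $s\to-\infty$ and $c'\downarrow c$. ∎

Equality in (3.4) is the equation defining an expectile (cf., [5]). So the lemma says that every coherent $\rho\ne\mathbb{E}$ dominates an expectile other than the mean.

## 4 Convergence of Composite Risk Measures

**Theorem 4.1** *Let $\rho$ be a coherent risk measure different from $\mathbb{E}$, or more generally a convex risk measure with $\kappa(\rho)>0$. Let $\beta$ be finite with $1<\beta\le\beta(\rho)$, and suppose that $\mathbb{E}[-Z]_+<\infty$. Then for every sequence $Y_n$ the iterates* (1.1) *converge a.s. to a limit $Z_\infty$ with values in $(-\infty,+\infty]$. For every $t\in\mathbb{R}$,*

$$\sum_{n=1}^\infty\mathbb{E}\big|Z_n\wedge t-Z_{n-1}\wedge t\big|\le\frac{\beta+1}{\beta-1}\,\mathbb{E}\big[Z_\infty\wedge t-Z\wedge t\big]<\infty, \tag{4.1}$$

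$$\mathbb{E}\Big[\sup_{n\ge0}\,[t-Z_n]_+\Big]\le\frac{\beta}{\beta-1}\,\mathbb{E}[t-Z]_+. \tag{4.2}$$

*If $\rho$ is coherent and $\beta=\beta(\rho)$, then neither constant can be lowered.*

**Proof.** Put $W_n:=Z_n\wedge t$. Monotonicity gives $W_n\ge\rho_{|Y_n}(W_{n-1})$. Hence $\mathbb{E}_{|Y_n}[W_{n-1}]\le W_n\le t$, and by induction each $W_n$ is integrable. Let

$$u_n:=\mathbb{E}[W_n-W_{n-1}]_+,\qquad d_n:=\mathbb{E}[W_{n-1}-W_n]_+,\qquad m_n:=u_n-d_n.$$

Apply (3.4) to the conditional distribution of $W_{n-1}$ given $Y_n$, with $c=W_n$, and take expectations. We obtain $\beta d_n\le u_n$, and therefore

$$d_n\le\frac{m_n}{\beta-1},\qquad u_n+d_n\le\frac{\beta+1}{\beta-1}\,m_n. \tag{4.3}$$

The sum $m_1+\dots+m_n$ equals $\mathbb{E}[W_n-W_0]$, which is at most $\mathbb{E}[t-Z]_+$. Thus $\sum\mathbb{E}|W_n-W_{n-1}|<\infty$, and $W_n$ converges a.s. and in $L_1$. Since this holds for every integer $t$, the sequence $Z_n$ converges a.s. in $(-\infty,+\infty]$. Summing the second inequality of (4.3) gives (4.1). The first one gives (4.2), because

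$$\sup_n\,(t-W_n)\le t-W_0+\sum_n[W_{n-1}-W_n]_+.$$

Now let $\rho$ be coherent, and fix $p$ with $b(p)<\infty$. Take $Z=\mathbf{1}_A$ with $P(A)=p$, constant vectors $Y_n$, and $t=1$. Then $u_1=(1-p)g(p)$ and $d_1=p(1-g(p))$. So the constant in (4.1) is at least $(b(p)+1)/(b(p)-1)$.

Next take events $B_0\subset\dots\subset B_k$ with $P(B_j)=(1-p)^{k-j}$. Let $Z=-\mathbf{1}_{B_0}$, $t=0$ and $Y_j=\mathbf{1}_{B_j}$ for $j\le k$. Then $Z_j=-(1-g(p))^j\mathbf{1}_{B_j}$, and the constant in (4.2) is at least

$$1+p\sum_{j=1}^k\Big(\frac{1-g(p)}{1-p}\Big)^j.$$

This tends to $b(p)/(b(p)-1)$ as $k\to\infty$. It remains to let $b(p)$ approach $\beta(\rho)$. ∎

For bounded $Z$ we can take $t=\operatorname{ess\,sup}(Z)$, and the truncation in (4.1) disappears. Passing to a subsequence shows that $Z_\infty$ is a.s. a function of each vector that is used infinitely often. This has the following consequence.

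- Let $\rho\ne\mathbb{E}$ be coherent, and suppose that the vectors used infinitely often have no common information. Then $Z_\infty$ is constant, and $Z\mapsto Z_\infty$ is a coherent risk measure on $L_\infty$, not necessarily law invariant.

The proof of convergence and of (4.1)–(4.2) uses only that $Z_n$ is a function of $Y_n$ and that $Z_n\ge\rho_{|Y_n}(Z_{n-1})$. The risk measure may also change with $n$, as long as its index stays at least $\beta$. In particular, for bounded $Z$ the conclusions hold for the minimax mappings $\operatorname{ess\,sup}_{Q\in\mathfrak{M}}\mathbb{E}_{Q|Y}$ of [24, section 4], provided that $\mathfrak{M}$ is a set of measures equivalent to $P$ which contains all those with density in $[1-\lambda,1+\lambda]$, for some $\lambda\in(0,1)$. Indeed, the density $1+\lambda(\mathbf{1}_A-\mathbb{E}_{|Y}[\mathbf{1}_A])$ with $A=\{Z>\mathbb{E}_{|Y}[Z]\}$ shows that such a mapping dominates the conditional mean-upper-semideviation.

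**Example 2** The limit can be infinite even if $Z$ has moments of all orders. Let $P(Z=k)=2^{-k}$, $k\ge1$, let $\rho=\mathsf{AV@R}_{1/3}$, and alternate the vectors $\lceil Z/2\rceil$ and $\lfloor Z/2\rfloor$. Each conditional distribution has at most two atoms, each of probability at least $1/3$. So every step takes a conditional maximum, and $Z_n\to+\infty$.

The assumption $\kappa(\rho)>0$ is also necessary.

**Theorem 4.2** *For a convex risk measure $\rho$ the following are equivalent:*

(a) *$\rho$ is not Gâteaux differentiable at zero;*

(b) *the iterates* (1.1) *converge a.s. for every bounded $Z$ and every sequence $Y_n$;*

(c) *they converge in probability for every bounded $Z$ and every sequence $Y_n$.*

*Among coherent risk measures these conditions fail only for the expectation.*

**Proof.** By Lemma 3.1 and Theorem 4.1 it suffices to show that (c) fails when $\kappa(\rho)=0$. In that case $\omega(s):=\rho(s\varepsilon)$, $s\ge0$, is nonnegative, nondecreasing and $o(s)$ as $s\downarrow0$. Choose positive integers $N_k$ with $N_k\,\omega(1/N_k)+1/N_k\le2^{-k-2}$. Let the sequence $\delta_n$ consist of $N_1$ terms $1/N_1$, followed by $N_2$ terms $1/N_2$, and so on. Then

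$$\sum_n\delta_n=\infty,\qquad\sum_n\big(\omega(\delta_n)+\delta_n^2\big)\le1/4.$$

Take $Y_n$ and $Z=Y_0$ as in Example 1. By (2.1),

$$|\rho_{|Y_n}(Y_{n-1})-Y_n|\le\omega(\delta_n)+\delta_n^2.$$

Nonexpansiveness gives $|Z_n-Y_n|\le1/4$ for all $n$. There are arbitrarily large $m$ and $n$ with $\phi_m-\phi_n$ arbitrarily close to $\pi$. For them $\mathbb{E}|Y_m-Y_n|$ is close to $4/\pi>1/2$. So the uniformly bounded sequence $Z_n$ is not Cauchy in $L_1$, and it does not converge in probability. ∎

Consider now two alternating vectors and a bounded cost. By Theorem 4.1 and [6], almost sure convergence then holds for *every* coherent risk measure, including the expectation. One might expect the same for all convex risk measures. Only norm convergence extends to them.

**Theorem 4.3** *Let $Y_n=Y$ for odd $n$ and $Y_n=X$ for even $n$.*

(i) *For every convex risk measure and bounded $Z$ the iterates* (1.1) *converge in $L_1$.*

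(ii) *Consider the convex risk measure*

$$\rho(Z):=\max\{\mathbb{E}[Z],\ \operatorname{ess\,sup}(Z)-1\}. \tag{4.4}$$

*For every $\delta\in(0,1/12]$ there are $X$, $Y$ and $Z$, with $0\le Z\le2$, such that $Z_n$ diverges with probability at least $1-11\delta$.*

**Proof.** (i) Write $Z_n=\mathbb{E}_{|Y_n}[Z_{n-1}]+e_n$. Then $e_n\ge0$, and $\sum\mathbb{E}[e_n]<\infty$ because $\mathbb{E}[Z_n]$ is bounded. For fixed $k$, the sequence $\mathbb{E}_{|Y_n}\cdots\mathbb{E}_{|Y_{k+1}}[Z_k]$ converges in $L_2$ by von Neumann's theorem. Its $L_1$ distance from $Z_n$ is at most $\sum_{j>k}\mathbb{E}[e_j]$. Hence $Z_n$ is Cauchy in $L_1$.

(ii) We use events of tiny probability to raise the valuation at prescribed times. The times are chosen so that most outcomes are raised infinitely often, while the mean stays small.

*Step 1. Construction.* Choose integers $J_k\ge2$ with $\sum_k2^{13}/(J_k-1)\le\delta$. Put $a_1:=0$ and $a_{k+1}:=a_k+J_k$. For $x\in\{0,1\}^{\mathbb{N}}$ define

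$$r_k(x):=\sum_{j=1}^{J_k}x_{a_k+j}\,2^{j-1},\qquad\tau_k(x):=2^{a_k+1}\big(r_k(x)+1\big).$$

Let $L_k:=2^{a_{k+1}+1}+2$. Then $\tau_k(x)$ is even, is at most $L_k-2$, and tends to infinity with $k$. Choose $\eta_k>0$ with $\sum_k2L_k\eta_k\le\delta$.

Form a weighted tree with root $o$ as follows. For each $k$ attach a path $o,v_{k,1},\dots,v_{k,L_k}$ whose $i$-th edge has weight $\eta_k^{L_k+1-i}$. The weight of this path is at most $2\eta_k$. For each $j\ge1$ attach a leaf $w_j$ to $o$ by an edge of weight $\lambda2^{-j}$, where $\lambda\ge1-\delta$ is chosen to make the total weight one. Below, "leaf" always means one of the $w_j$.

Let $x$ be a sequence of independent fair bits, and independently draw an edge according to the weights. Let $X$ consist of $x$ and the endpoint of the edge at even distance from $o$. If the edge lies on a path, let $Y$ consist of $x$ and the other endpoint. If the edge is $ow_j$, let $Y$ consist of $(x_{j+1},x_{j+2},\dots)$ and $w_j$. Both $X$ and $Y$ can be coded as real random variables.

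Call the values of $X$ and $Y$ *states*. Let $K$ be the transition operator given by the conditional distributions of $Y$ given $X$ and of $X$ given $Y$. These distributions are discrete. Under $K$ the vertex performs the weighted random walk on the tree. A visit to $w_j$ replaces the first $j$ bits with fresh ones, and otherwise the bits do not change. The move $o\to v_{k,1}$ has probability at most $\eta_k$, and so does the move towards the root from $v_{k,i}$, $i<L_k$. Call these moves *$k$-rare*.

Let $G$ be the set of all states $(x,v_{k,\tau_k(x)})$, and put $Z:=2\cdot\mathbf{1}_G(X)$. Then $Z_n=f_n(X)$ for even $n$ and $Z_n=f_n(Y)$ for odd $n$, where $f_0=2\cdot\mathbf{1}_G$ and

$$f_n(s)=\max\Big\{Kf_{n-1}(s),\ \sup_{s'}f_{n-1}(s')-1\Big\}. \tag{4.5}$$

The supremum is over the possible successors $s'$ of $s$. Put $h_n:=K^n\mathbf{1}_G$. Since $f_n\le2$, the second term in (4.5) is at most 1, and induction gives

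$$2h_n\le f_n\le1+h_n. \tag{4.6}$$

*Step 2. The valuation is raised infinitely often.* Say that $s$ is *scheduled at time $n$* if $s=(x,v_{k,i})$ with $i+n=\tau_k(x)$. We claim that

$$h_n(s)\ge1-\delta\ \text{ if $s$ is scheduled at time $n$},\qquad h_n(s)\le\delta\ \text{ otherwise}. \tag{4.7}$$

From a scheduled state, $n$ outward moves lead to $G$, and one of them fails with probability at most $L_k\eta_k$. Suppose instead that the chain starts from an unscheduled state and is in $G$, on path $k$, after $n$ moves. Then some move was not of the form $v_{k,i}\to v_{k,i+1}$. The last such move is among the final $L_k$ moves and ends at some $v_{k,i}$ with $i\le L_k-2$, so it is $k$-rare. The probability of this, summed over $k$, is at most $\sum_kL_k\eta_k\le\delta$. This proves (4.7).

The state $(x,v_{k,1})$ is a successor of $(x,o)$ and is scheduled at time $\tau_k(x)-1$. By (4.5)–(4.7), $f_{\tau_k(x)}(x,o)\ge1-2\delta$ for every $k$. Consequently

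$$P\big(\limsup_nZ_n\ge1-2\delta\big)\ge1-\delta. \tag{4.8}$$

*Step 3. A bound on the mean.* Let $B_n$ consist of the states $(x,o)$ with $\tau_k(x)=n$ for some $k$, together with the states $(x,v_{k,i})$ with $n<L_k$. Then $G\subset B_0$. If $s\notin B_n$, no successor of $s$ is scheduled at time $n-1$. By (4.5)–(4.7),

$$[f_n-\delta]_+\le K[f_{n-1}-\delta]_+\quad\text{off }B_n.$$

Let $S_0,S_1,\dots$ be the chain with operator $K$ and with $S_0$ distributed as $X$. Each pair $(S_{n-1},S_n)$ is distributed as $(X,Y)$ or $(Y,X)$. So $K$ also gives the conditional distribution of $S_{n-1}$ given $S_n$. Induction and the Markov property now yield

$$[f_n(S_n)-\delta]_+\le2\,P\big(S_m\in B_m\text{ for some }m\le n\,\big|\,S_n\big).$$

At any given time the vertex is one of $v_{k,1},\dots,v_{k,L_k}$ with probability at most $2\eta_k$. Using $\sum_k2L_k\eta_k\le\delta$, we obtain

$$\mathbb{E}[Z_n]\le3\delta+2\sum_k\pi_k, \tag{4.9}$$

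where $\pi_k$ is the probability that $S_m=(x,o)$ for some $m$ and $x$ with $\tau_k(x)=m$.

*Step 4. Estimation of $\pi_k$.* Write $a:=a_k$ and $J:=J_k$. For $0\le r<2^J$, let $H_r$ be the event that at time $2^{a+1}(r+1)$ the chain is at a state $(x,o)$ with $r_k(x)=r$. Then $\pi_k=P(\bigcup_rH_r)$ and $P(H_r)\le2^{-J}$. The expected number of these events that occur is thus at most one. We use the standard device of showing that a first occurrence is followed by many others on average.

Number the binary digits of $r$ from the least significant one. Suppose that digit $j\ge2$ is zero. Let $r'$ agree with $r$ above position $j$ and have ones in positions $j$ and $j-1$. There are $2^{j-2}$ such $r'$. Put $i:=a+j$. The times of $H_r$ and $H_{r'}$ are separated by $\ell$ pairs of moves, where $2^{i-2}<\ell<2^i$.

Start from any state in which $H_r$ occurs. Each pair of moves fails to visit a leaf with probability at most $\delta/(1-\delta)\le2\delta$. Indeed, this probability is at most $\delta$ for the chain $S$, which starts at the root with probability at least $1-\delta$. By Markov's inequality, with probability at least $1-6\delta\ge1/2$ the last pair visits a leaf and the number $M$ of visits to leaves is at least $\ell/2$.

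Condition on such a trajectory, with the indices of the leaves erased. These indices are independent, and each equals $l$ with probability $2^{-l}$. The largest of them equals $i$ with probability at least

$$M2^{-i}\big(1-2^{1-i}\big)^{M-1}\ge\tfrac18\cdot\tfrac1{16}.$$

In that case the first $i$ bits are uniform and the others are unchanged, so $H_{r'}$ occurs with probability $2^{-j}$. Altogether the conditional probability of $H_{r'}$ is at least $2^{-8-j}$.

Different $j$ give different $r'$. So each zero among digits $2,\dots,J$ of $r$ contributes at least $2^{-10}$ to the expected number of later occurrences. Call $r$ good if it has at least $(J-1)/4$ such zeros. By the Markov property, the first occurrence is at a good $r$ with probability at most $2^{12}/(J-1)$. By Chebyshev's inequality, the fraction of $r$ that are not good is at most $4/(J-1)$. Hence $\pi_k\le2^{13}/(J_k-1)$.

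It follows from (4.9) that $\mathbb{E}[Z_n]\le5\delta$ for all $n$. By Fatou's lemma and Markov's inequality, $P(\liminf_nZ_n\ge1/2)\le10\delta$. Together with (4.8) this proves (ii). ∎

The counterexample in Theorem 4.2 uses infinitely many different vectors. We do not know which convex risk measures with $\kappa(\rho)=0$ give norm convergence when finitely many vectors are used in an arbitrary order.

## 5 Applications and Examples

### 5.1 Rates of Convergence

#### 5.1.1 Finite Number of Scenarios

Suppose that $Z$ and all $Y_n$ are functions of one scenario index, which takes $N$ equally likely values. Call a block of consecutive steps a *round* if its vectors have no common information. Let $\operatorname{osc}(Z):=\max Z-\min Z$. This quantity does not increase along (1.1).

**Proposition 5.1** *Let $\rho$ and $\beta$ be as in Theorem 4.1. If the first $n$ steps contain $k$ disjoint rounds, then*

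$$\operatorname{osc}(Z_n)\le\frac{\beta+1}{\beta-1}\cdot\frac Nk\,\operatorname{osc}(Z). \tag{5.1}$$

**Proof.** We have

$$\mathbb{E}|Z_m-Z_{m-1}|=\int P\big(\{Z_m>z\}\triangle\{Z_{m-1}>z\}\big)\,dz.$$

Let $z$ lie strictly between the extreme values of the valuation at the start of a round. The event that the valuation exceeds $z$ must change during the round, since otherwise every vector of the round would determine it. A change has probability at least $1/N$. So each round contributes at least $\operatorname{osc}(Z_n)/N$ to the left hand side of (4.1) with $t=\max Z$. The expectation on the right hand side is at most $\operatorname{osc}(Z)$. ∎

For fixed $\rho$ the oscillation is therefore halved every $O(N)$ rounds. To compare with the risk neutral case, arrange an even number $N$ of scenarios in a cycle and alternate the two partitions into adjacent pairs. Under the expectation, each step multiplies the first Fourier mode by $\cos(2\pi/N)$, so halving takes order $N^2$ rounds. No risk measure can improve on order $N$, since for the indicator of a half cycle both values 0 and 1 survive for order $N$ steps.

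#### 5.1.2 Gaussian Information

Let $(X,Y)$ be jointly Gaussian, with all canonical correlations at most $r$, where $0<r<1$. Put $q:=1+r^{-2}>2$. For square integrable $f(X)$ we have Nelson's inequality [17] and the classical variance bound,

$$\big\|\mathbb{E}_{|Y}[f(X)]\big\|_q\le\|f(X)\|_2,\qquad\operatorname{Var}\big(\mathbb{E}_{|Y}[f(X)]\big)\le r^2\operatorname{Var}\big(f(X)\big), \tag{5.2}$$

and the same with $X$ and $Y$ interchanged. In this setting the behavior of Example 2 cannot occur for $\mathsf{AV@R}_\alpha$ and square integrable costs, however small $\alpha>0$ is.

**Proposition 5.2** *Let $\rho\ne\mathbb{E}$ be a coherent risk measure which is real valued on $L_1$, and let $X$ and $Y$ alternate. There are $C<\infty$ and $\vartheta<1$, depending only on $\rho$ and $r$, such that for every $Z\in L_2$ the limit $Z_\infty$ is a finite constant and $\|Z_n-Z_\infty\|_2\le C\vartheta^n\|Z\|_2$.*

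**Proof.** Continuity, monotonicity and homogeneity give $A\ge1$ such that $\rho(W)\le A\,\mathbb{E}[W]_+$ on $L_1$. Hence for all $t$,

$$\mathbb{E}_{|Y_{n+1}}[Z_n]\le Z_{n+1}\le t+A\,\mathbb{E}_{|Y_{n+1}}[Z_n-t]_+. \tag{5.3}$$

Let $\|Z\|_2\le1$. Choose $M$ with $A^qM^{2-q}\le1/4$, and put $a_n:=A2^{1-n}$, $t_1:=0$ and $t_{n+1}:=t_n+Ma_n$. We claim that $\|[Z_n-t_n]_+\|_2\le a_n$. For $n=1$ this follows from (5.3). If it holds for $n$, then $V:=[Z_{n+1}-t_n]_+$ satisfies $\|V\|_q\le Aa_n$ by (5.2) and (5.3). Therefore

$$\mathbb{E}[V-Ma_n]_+^2\le\frac{\mathbb{E}[V^q]}{(Ma_n)^{q-2}}\le a_{n+1}^2,$$

which proves the claim. Moreover $t_n\le2MA$, and $\|[-Z_n]_+\|_2$ is nonincreasing by (5.3). So there is a constant $C_1$ such that

$$\|Z_n\|_2\le C_1\ \ (n\ge0),\qquad\|Z_n\|_q\le AC_1\ \ (n\ge2). \tag{5.4}$$

Letting $t\to\infty$ in (4.1) gives $\sum\|Z_n-Z_{n-1}\|_1\le C_2$. Thus for each $k$ some $n\in\{3,\dots,k+2\}$ satisfies $\|Z_n-Z_{n-1}\|_1\le C_2/k$. By Hölder's inequality and (5.4), $\|Z_n-Z_{n-1}\|_2\le\epsilon_k$, where $\epsilon_k\to0$ does not depend on $Z$. Since $Z_n$ is a function of $Y_n$, (5.2) gives

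$$(1-r^2)\operatorname{Var}(Z_{n-1})\le\|Z_n-Z_{n-1}\|_2^2\le\epsilon_k^2.$$

Put $c:=\mathbb{E}[Z_{n-1}]$, and apply (5.4), rescaled, to the recursion restarted from $Z_{n-1}-c$. For a fixed large $k$ we obtain $\|Z_m-c\|_2\le1/2$ for all $m\ge k+2$. Repeating the argument gives constants $c_j$ with $\|Z_m-c_j\|_2\le2^{-j}$ for all $m\ge j(k+2)$. The assertion follows. ∎

For instance, let $X$ and $Y$ be standard normal with correlation $r$, and let $Z=X$ and $Y_1=Y$. Then

$$Z_n=r^nY_n+\rho(X)\sqrt{1-r^2}\,(1+r+\dots+r^{n-1}),$$

so that $Z_\infty=\rho(X)\sqrt{(1+r)/(1-r)}$. The limiting valuation can thus be far larger than the static risk $\rho(X)$.

### 5.2 Heavy Tails

Risk measures such as $\mathsf{AV@R}_\alpha$ ignore the extreme lower tail, and for them the integrability condition of Theorem 4.1 can be weakened. Consider a *distortion* risk measure, that is, a coherent risk measure of the form

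$$\rho(Z)=\int_0^\infty g\big(P(Z>z)\big)\,dz\quad\text{for bounded }Z\ge0,$$

where $g$ is concave and nondecreasing, $g(0)=0$ and $g(1)=1$. Assume that $\rho$ is neither the expectation nor the essential supremum. Put $\bar g(q):=1-g(1-q)$ and

$$\gamma:=\min\big\{s>0:\ \bar g(q)\le q^{1/s}\text{ for all }q\in[0,1]\big\}.$$

The minimum exists and lies in $(0,1]$, because $\bar g(q)\le q$ and $\bar g(q)>0$ for some $q<1$. For $\mathsf{AV@R}_\alpha$, the function $\bar g(q)=[1-(1-q)/\alpha]_+$ is the positive part of the tangent to $q^{1/\alpha}$ at $q=1$. Hence $\gamma=\alpha$ in that case.

**Theorem 5.1** *Let $\rho$ and $\gamma$ be as above, and let $Z$ be a real valued random variable.*

(i) *If $\mathbb{E}[-Z]_+^\gamma<\infty$, then for every sequence $Y_n$ the iterates* (1.1) *converge a.s. to a limit with values in $(-\infty,+\infty]$.*

(ii) *If $\mathbb{E}[-Z]_+^s=\infty$ for some $s\in(0,\gamma)$, then for some sequence $Y_n$ they do not converge in probability. For $\rho=\mathsf{AV@R}_\alpha$, $\alpha\in(0,1)$, this also holds with $s=\alpha$.*

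*In particular, the $\mathsf{AV@R}_\alpha$ iterates converge for every sequence $Y_n$ iff $\mathbb{E}[-Z]_+^\alpha<\infty$.*

**Proof.** (i) By Theorem 4.1 we can assume $\gamma<1$. Fix $t$ and put $W_n:=1+[t-Z_n]_+$. Then $1\le W_n\le-\rho_{|Y_n}(-W_{n-1})$. Apply Lemma 5.1 below conditionally on $Y_n$, with $c=W_n$. By induction $\mathbb{E}[W_n^\gamma]$ is finite and nonincreasing, and

$$\sum_n\mathbb{E}\big[W_{n-1}^{\gamma-1}-W_n^{\gamma-1}\big]_+\le\mathbb{E}[W_0^\gamma]<\infty.$$

A bounded sequence with summable decrements converges. Hence $W_n^{\gamma-1}\in(0,1]$ converges a.s. The limit of $W_n$ is finite by Fatou's lemma. Since $t$ is arbitrary, (i) follows.

(ii) To *pool* an event $C$ at step $n$ means to take $Y_n=(\mathbf{1}_C,\,Z_{n-1}\mathbf{1}_{\Omega\setminus C})$. This replaces the valuation on $C$ by its conditional risk and changes nothing elsewhere. We only pool events on which the valuation is bounded.

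First pool some such event $B$ of positive probability. After subtracting a constant from $Z$, we can assume that the valuation on $B$ is now zero. Fix $D\subset B$ with $0<P(D)<P(B)$. We will alternately bring the valuation on $D$ to at most $-1$ and into $[-1/2,0]$, using finitely many steps each time.

*Lowering.* There is $c_0>0$ such that for every $R>2$ one can find $q\in(0,1)$ and an integer $j\ge0$ with

$$R\,\bar g(q)^j\ge1,\qquad q^{-j}\ge c_0R^s. \tag{5.5}$$

If $s<\gamma$, fix $q$ with $\bar g(q)>q^{1/s}$ and take the largest $j$ with $q^{-j}\le R^s$. Then (5.5) holds with $c_0=q$. For $\mathsf{AV@R}_\alpha$ and $s=\alpha$, take $q=(R/2)^{-\alpha/j}$. Then $\bar g(q)^j\to2/R$ as $j\to\infty$, so (5.5) holds for large $j$ with $c_0=2^{-\alpha}$.

Suppose that the valuation is at most $-R$ on an event $F$ and at most zero on a disjoint event $D'$, and that $P(F\cup D')\le c_0R^sP(F)$. Choose events $F=C_0\subset\dots\subset C_j=F\cup D'$ with $P(C_{i-1})\ge qP(C_i)$, and pool them in this order. By monotonicity and (5.5), the resulting valuation on $C_j$ is at most $-R\,\bar g(q)^j\le-1$.

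The events $F_k:=\{-2^{k+1}<Z\le-2^k\}$ are disjoint from $B$ for large $k$, and $\sum_k(c_02^{ks}-1)P(F_k)=\infty$. So finitely many previously unused $F_k$ suffice to lower all of $D$, piece by piece.

*Raising.* Let the valuation on $D$ lie in $[-M,0]$, and put $\kappa:=\kappa(\rho)>0$. Let $p_m>0$ be the probability that the sum of $m$ independent fair signs exceeds $\kappa m/2$. Then $p_m\to0$. For large $m$, choose an unused event $A\subset B\setminus D$ with $P(A)/P(A\cup D)=p_m$, taking at most half of the unused probability in $B\setminus D$. The valuation on $A$ is zero.

By nonatomicity there are signs $\varepsilon_1,\dots,\varepsilon_m$ on $A\cup D$, independent and fair conditionally on this event, such that $A=\{\sum\varepsilon_i>\kappa m/2\}$. Pool the cells of $(\varepsilon_1,\dots,\varepsilon_i)$ for $i=m,m-1,\dots,0$. The risk of two equally likely values $y_+$ and $y_-$ is

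$$\frac{y_++y_-}2+\kappa\frac{|y_+-y_-|}2\ \ge\ \frac{1+\kappa}2\,y_++\frac{1-\kappa}2\,y_-.$$

The final valuation on $D$ therefore lies in $[-Mp_m',0]$, where $p_m'$ is the probability that the sum of $m$ independent signs with mean $\kappa$ is at most $\kappa m/2$. Since $p_m'\to0$, the valuation lies in $[-1/2,0]$ for large $m$.

Both operations can be repeated indefinitely, and (ii) follows. ∎

**Lemma 5.1** *Let $\gamma<1$, $W\ge1$ and $\mathbb{E}[W^\gamma]<\infty$. Then $\rho(-W)$ is finite, and for $1\le c\le-\rho(-W)$,*

$$\mathbb{E}[W^\gamma]-c^\gamma\ge\mathbb{E}\big[W^{\gamma-1}-c^{\gamma-1}\big]_+. \tag{5.6}$$

**Proof.** For any $V\ge0$, the definition of $\gamma$ and the reverse Minkowski inequality give

$$-\rho(-V)=\int_0^\infty\bar g\big(P(V>v)\big)\,dv\le\int_0^\infty\|\mathbf{1}_{\{V>v\}}\|_\gamma\,dv\le\|V\|_\gamma. \tag{5.7}$$

In particular, $\rho(-W)$ is finite. Put $A:=\{W<c\}$ and $p:=P(A)$. If $p=0$, then (5.6) is clear. Otherwise let $d:=\mathbb{E}[c-W]_+/p\in(0,c)$. Replacing $W$ on $A$ by its conditional mean yields the variable

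$$c-d+V,\qquad V:=\mathbf{1}_{\Omega\setminus A}\big(d+[W-c]_+\big).$$

By (3.1), applied to truncations, this replacement does not decrease $-\rho(-W)$. Hence $d\le\|V\|_\gamma$ by (5.7), which is equivalent to

$$p\le\mathbb{E}\big[(1+[W-c]_+/d)^\gamma-1\big].$$

Multiply by $d$. For $y\ge0$ the function $d\mapsto d\big((1+y/d)^\gamma-1\big)$ is nondecreasing by concavity, so on the right we can replace $d$ by $c$. We obtain

$$c^{\gamma-1}\mathbb{E}[c-W]_+\le\mathbb{E}[W^\gamma-c^\gamma]_+.$$

Consequently

$$\mathbb{E}[W^\gamma]-c^\gamma\ge\mathbb{E}\big[\mathbf{1}_A\big(c^{\gamma-1}(c-W)-c^\gamma+W^\gamma\big)\big]=\mathbb{E}\big[\mathbf{1}_A\,W\big(W^{\gamma-1}-c^{\gamma-1}\big)\big].$$

Since $W\ge1$, this implies (5.6). ∎
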